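# Identifiability of Gaussian structural equation models with almost all variables hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear Gaussian structural equation models in which only some of the variables are observed. Equal error variances identify the graph when nothing is hidden, but with hidden variables every graph fits every observed distribution. We prove that identifiability returns in large networks with independently drawn coefficients. Suppose that there are $p$ variables and that the coefficients are symmetric, of order $p^{-1/2}$ and of positive excess kurtosis, as when Gaussian weights are placed on randomly chosen edges. Under regularity conditions, the correlation matrix of any $q\gg p^{1/2}\log^2p$ of the variables determines the direction of all but $o(q^2)$ of the edges between them. It also determines sums of squared causal effects. The error variances may differ, the units may be unknown, and every observed pair may be confounded. The exponent $1/2$ is optimal, and the conclusion fails for Gaussian coefficients. We give an estimator that, for each fixed accuracy, runs in polynomial time and needs $O(p)$ observations.

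## 1 Introduction

### 1.1 Structural equation models with hidden variables

Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,p\}$, and write $\mathbf{PA}_j$ for the parents of $j$. A linear Gaussian structural equation model has the form

$$X_j=\sum_{k\in\mathbf{PA}_j}\beta_{jk}X_k+N_j\qquad(j=1,\dots,p),\tag{1}$$

with independent errors $N_j\sim\mathcal N(0,\sigma_j^2)$. If $B=(\beta_{jk})$ and $T=(I-B)^{-1}$, the covariance matrix is $\Sigma=T\,\mathrm{diag}(\sigma_j^2)\,T^T$.

We observe the variables in a set $\mathbf O$ of size $q$. Their units are unknown, so the information available is their $q\times q$ correlation matrix $R$. The other variables may act as confounders and as mediators, and we do not know how many there are.

### 1.2 Identifiability from the distribution

We ask whether $R$ determines the direction of the edges within $\mathbf O$. Without hidden variables, faithfulness identifies the Markov equivalence class (Spirtes et al., 2000). The graph itself is identified if the errors are non-Gaussian (Shimizu et al., 2006). Peters & Bühlmann (2014) proved that it is identified from $\Sigma$ if the error variances are equal, and Chen et al. (2019) gave an algorithm that removes one source at a time.

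The theorem of Peters & Bühlmann requires all variables to be observed, and it cannot hold otherwise. For any acyclic coefficient matrix $B'$ on $\mathbf O$ and any small $\sigma$, there is a matrix $\Gamma$ with

$$(I-B')\Sigma_{\mathbf{OO}}(I-B')^T=\sigma^2(I+\Gamma\Gamma^T).$$

Thus $B'$, together with $q$ hidden confounders, explains the observed distribution with equal error variances.

Results on hidden variables therefore need further assumptions. Some use conditional independences among the observed variables (Spirtes et al., 2000) or the sparsest representation (Asiaee et al., 2026). Others first recover the unconfounded precision matrix, which is possible when the graph is sparse and the confounders are few (Frot et al., 2019; see also Yu & Honorio, 2026). Still others use non-Gaussian errors (Hoyer et al., 2008). None of these applies to Gaussian data from a densely connected system of which only a small part is measured.

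A different line of work treats the coefficients as independent random draws. Janzing et al. (2010) use this idea to orient the link between two given, unconfounded groups of variables. Janzing & Schölkopf (2018) use it to detect confounding when the direction is known. For fully observed models, assumptions on how the weights or the graph are drawn can reveal the causal order even after standardization (Reisach et al., 2023, 2026; Ormaniec et al., 2025). Closest in spirit to our work, O'Connor & Price (2018) infer causation between two traits from fourth moments of the effects of many genetic variants, which are known to precede both traits.

We prove that independent non-Gaussian coefficients identify edge directions under dense confounding. No variable has to be known to be exogenous, and the fraction of observed variables may tend to zero. We also find, up to a logarithmic factor, how many variables must be observed.

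### 1.3 Causal interpretation

If (1) describes the causal mechanisms, then $T_{il}$ is the total effect of $X_l$ on $X_i$, including paths through hidden variables. In our setting the direct effect, the indirect effect and the confounding contribution to an observed correlation can all have the same order of magnitude. Our results say that observational data nevertheless show which way almost every edge points. They also show how much of a variable's association with a large group of other variables is causal. We do not claim to recover individual coefficients.

## 2 Identifiability for Gaussian models with hidden variables

We write $k\prec l$ for a fixed topological order of $\mathcal G$. We consider a sequence of models (1) with $p\to\infty$ and $\beta_{jk}=p^{-1/2}\xi_{jk}$, where $\xi_{jk}=0$ if $k\notin\mathbf{PA}_j$. With this scaling, a node with order $p$ parents receives comparable variance from them and from its own error. The graph, the set $\mathbf O$ and the error variances are deterministic. The coefficients are drawn once, and we see one matrix $R$.

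Let

$$\kappa_{lk}=E\xi_{lk}^4-3(E\xi_{lk}^2)^2 .$$

For a constant $M\ge1$ we assume the following.

- **(A1)** We have $\xi_{jk}=\phi_{jk}(Z_{jk})$, where the $Z_{jk}$ are independent standard normal variables and each $\phi_{jk}$ is odd and $M$-Lipschitz.
- **(A2)** We have $0\le\sigma_j^2\le M$ for all $j$, and $E\Sigma_{kk}\ge1/M$ for $k\in\mathbf O$.
- **(A3)** We have $\kappa_{lk}\ge0$ for $k,l\in\mathbf O$.
- **(A4)** We have $q/(p^{1/2}\log^2p)\to\infty$.

The estimators of Sections 3 and 4 use only $R$ and an accuracy parameter $\varepsilon\in(0,1)$. Constants $C$ depend only on $M$ unless we say otherwise.

**Theorem 1.** *Assume (A1)–(A4), and let $\hat\pi$ be the ordering of $\mathbf O$ computed in Section 4. With probability tending to one,*

$$\sum_{k,l\in\mathbf O:\ \hat\pi(l)<\hat\pi(k)}\kappa_{lk}\le C\varepsilon q^2 .$$

*In particular, if $\kappa_{lk}\ge c>0$ on all edges within $\mathbf O$, then $\hat\pi$ orients all but $C\varepsilon q^2/c$ of them correctly.*

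Letting $\varepsilon$ decrease slowly enough gives $o(q^2)$ errors. If all observed pairs are adjacent in $\mathcal G$, this recovers their causal order up to a vanishing fraction of pairs.

For $l\in\mathbf O$ and $\mathbf A\subseteq\mathbf O$, define the sum of squared standardized total effects

$$\mathcal T_l(\mathbf A)=\sum_{i\in\mathbf A\setminus\{l\}}T_{il}^2\,\Sigma_{ll}/\Sigma_{ii}.$$

Its natural scale, like that of $\sum_{i\in\mathbf A\setminus\{l\}}R_{il}^2$, is $q/p$.

**Theorem 2.** *Assume (A1)–(A4), let $c>0$, and let $\hat{\mathcal T}_l$ be the estimator (6). With probability tending to one, the following holds for every $\mathbf A\subseteq\mathbf O$. Among the nodes $l\in\mathbf O$ with $\sum_{k\in\mathbf O}\kappa_{lk}\ge cq$, all but at most $C_c\,\varepsilon q$ satisfy*

$$|\hat{\mathcal T}_l(\mathbf A)-\mathcal T_l(\mathbf A)|\le c\,q/p .$$

*The constant $C_c$ depends only on $c$ and $M$.*

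**Remark 3.** The proofs rest on the following idea. A rescaled correlation $p^{1/2}R_{lk}$ is a direct coefficient plus a sum over many longer paths. That sum contains all the confounding and is nearly Gaussian. The polynomial $y^3-3vy$, where $v$ is the total variance, is uncorrelated with the Gaussian part but not with the direct coefficient.

By the path rule of Wright (1934), a path $k-l-i$ contributes to $R_{ki}$ unless $l$ is a collider. We apply the polynomial to $R_{lk}$ and to $R_{li}$, and multiply the results by $R_{lk}R_{li}-R_{ki}$. The mean of this product is asymptotically proportional to $\kappa_{lk}\kappa_{li}$, which vanishes unless $k\to l\leftarrow i$. This holds even if $k$ and $i$ are adjacent or confounded. One triple has signal-to-noise ratio $p^{-1/2}$ and each node lies in about $q^2$ triples, which explains (A4).

**Remark 4.** The coefficient laws are unknown and may differ from edge to edge. For example, let $\xi_{jk}$ be non-zero with a fixed probability $p_{\rm edge}$. Then (A1) holds and $\kappa_{jk}>0$ if the non-zero values are Gaussian and $p_{\rm edge}<1$, or if they are uniform on $[-1,1]$ and $p_{\rm edge}<3/5$. Edges that touch a hidden node need no kurtosis condition. The Lipschitz form in (A1) is used for concentration of measure; it allows atoms but excludes gaps in the support. The theorems are informative only if $\mathbf O$ contains order $q^2$ edges.

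**Remark 5.** Both theorems hold if $R$ is computed from the second moments of $n$ independent observations, where $p/M\le n\le p$. Further observations may be discarded. To see this, write the error of variable $j$ in observation $s$ as $\sigma_jZ'_{js}$. Add $n$ hidden sources of unit variance, with coefficients $\sigma_jZ'_{js}/n^{1/2}$, and set the original error variances to zero. The covariance matrix of the original variables in this larger model is exactly the sample second moment matrix. The larger model satisfies (A1)–(A4) with another $M$, and it has the same total effects within $\mathbf O$ and the same $E\Sigma_{kk}$.

**Remark 6.** If the coefficients are identically distributed, any non-Gaussian law allowed by (A1) suffices. Suppose that (A1) and (A2) hold and that the $\xi_{lk}$ with $k\prec l$ in $\mathbf O$ have a common non-Gaussian law. Let $d+1\ge4$ be the order of its first non-zero cumulant after the second. Replace the cubic in (3) by the Hermite polynomial of degree $d$ with variance $w_{lk}$, and replace $\log^2p$ by $\log^{d-1}p$ in (A4). Then, with probability tending to one, $\hat\pi$ misorders at most $C\varepsilon^{1/4}q^2$ pairs, where $C$ also depends on the law.

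## 3 Moment estimator

All arrays below are indexed by $\mathbf O$. Arrays computed from $R$ are set to zero when two indices coincide. For an array $F$ with $m$ indices, define the cut norm

$$\|F\|_\square=q^{-m}\max_{x^1,\dots,x^m\in[-1,1]^{\mathbf O}}\Big|\sum F_{k_1\cdots k_m}x^1_{k_1}\cdots x^m_{k_m}\Big|.$$

For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_2=q^{-1}\|\cdot\|_F$.

We first estimate the variances of the correlations by averaging. Let $D=(R_{lk}^2)$. For a partition $\mathcal P$ of $\mathbf O$, let $D_{\mathcal P}$ be the matrix of block averages of $D$. We choose $\mathcal P$ such that

$$\sum_{\mathbf F,\mathbf F'\in\mathcal P}\|(D-D_{\mathcal P})1_{\mathbf F\times\mathbf F'}\|_\square\le2\varepsilon^6\|D\|_2 .\tag{2}$$

This is a Szemerédi partition, and the standard construction is as follows (cf. Tao, 2006). For any real matrix $D$ and fixed $\delta>0$, one can compute in polynomial time a partition with $2^{O(\delta^{-2})}$ classes, all of whose refinements $\mathcal Q$ satisfy $\|D-D_{\mathcal Q}\|_\square\le\delta\|D\|_2$ (Frieze & Kannan, 1999; Alon & Naor, 2006). Start from the trivial partition $\mathcal P_0$, and let $\mathcal P_{j+1}$ refine $\mathcal P_j$ with $\delta=\varepsilon^6|\mathcal P_j|^{-2}$. By Pythagoras' theorem, some $j\le\varepsilon^{-12}$ has $\|D_{\mathcal P_{j+1}}-D_{\mathcal P_j}\|_2\le\varepsilon^6\|D\|_2$. This $\mathcal P_j$ satisfies (2), and its number of classes is bounded in terms of $\varepsilon$.

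Call a class small if it has fewer than $\varepsilon^6q/|\mathcal P|$ elements. Let $w$ be zero on blocks that involve a small class, and equal to $D_{\mathcal P}$ elsewhere. Put

$$\psi_{lk}=R_{lk}^3-3w_{lk}R_{lk},\tag{3}$$

$$U_{lki}=\psi_{lk}\psi_{li}(R_{lk}R_{li}-R_{ki}),\qquad V_{lki}=\psi_{lk}R_{ki}(R_{li}-R_{lk}R_{ki}).\tag{4}$$

The cubic (3) is familiar from independent component analysis (Hyvärinen & Oja, 1997), where it is applied to data rather than to correlations. The statistics (4) are related to the signed triangle counts with which Bubeck et al. (2016) detect latent geometry.

**Proposition 7.** *Assume (A1)–(A4), and choose units such that $E\Sigma_{kk}=1$ on $\mathbf O$. Put $\tau_{il}=pET_{il}^2$ for $i\ne l$, and $\tau_{ll}=0$. With probability tending to one there are arrays $a$ and $b$, bounded by $C$, such that $a_{lk}\ge\kappa_{lk}$, $a_{lk}=0$ unless $k\prec l$, and*

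$$\|p^4U_{lki}-a_{lk}a_{li}\|_\square\le C\varepsilon^3,\qquad\|p^3V_{lki}-a_{lk}\tau_{il}-a_{kl}b_{lki}\|_\square\le C\varepsilon^3 .\tag{5}$$

## 4 Greedy ordering algorithm

By (5), summing $U_{lki}$ over $k$ and $i$ in a set estimates, up to a common factor, the squared weight of the edges from that set into $l$. We use this to remove approximate sources in batches.

Start with $\mathbf W=\mathbf O$. In each round, compute the score $\sum_{k,i\in\mathbf W}U_{lki}$ for every $l\in\mathbf W$. Remove the $\lceil\varepsilon q\rceil$ nodes with the smallest scores, or all nodes if fewer remain, and append them to $\hat\pi$ in any order.

Let $\mathbf W_l$ be the set $\mathbf W$ at the start of the round in which $l$ is removed. Define

$$\hat{\mathcal T}_l(\mathbf A)=\Big(\sum_{k,i\in\mathbf O}U_{lki}\Big)^{-1/2}\sum_{k\in\mathbf O\setminus\mathbf W_l}\ \sum_{i\in\mathbf A}V_{lki},\tag{6}$$

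with the value zero if the first sum is not positive.

Neither estimator uses $p$ or $M$. Given $w$, the ordering takes $O(q^3/\varepsilon)$ operations. The worst-case number of classes in (2) is of tower type in $1/\varepsilon$. The procedure is therefore polynomial for fixed $\varepsilon$, but we make no claim about its performance for moderate $q$.

## 5 Deviation from the assumptions

The next result shows that (A4) is sharp up to the logarithmic factor, even with equal error variances and known units. It also shows that non-Gaussianity of the coefficients cannot be dropped.

**Theorem 8.** *For a sufficiently large absolute constant $M$, the following hold.*

*(i) Let $q\to\infty$ and $q=o(p^{1/2})$. Consider any rule that orients the edges within $\mathbf O$, given $\Sigma_{\mathbf{OO}}$ and the skeleton. There is a model satisfying (A1)–(A3) for which the rule errs on an expected fraction at least $1/2-o(1)$ of these edges. In this model all error variances equal one, and $\mathbf O$ contains $\lfloor q^2/4\rfloor$ edges, each with $\kappa_{lk}=3/4$.*

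*(ii) Let $q=p$. For any rule that orders the variables given $\Sigma$, there is a model on a complete graph, with Gaussian coefficients and satisfying (A1) and (A2), for which the rule misorders an expected fraction at least $1/2-o(1)$ of the pairs.*

Part (ii) restates a classical property of the Wishart law, which underlies the priors of Geiger & Heckerman (2002).

## Appendix

### Some lemmata

Fix a set $\mathbf S$ of at most three nodes. The weight of a path is the product of its coefficients. For $a,b\in\mathbf S$ we define two sums.

- Let $\gamma_{ab}$ be the total weight of the directed paths from $b$ to $a$ whose interior is non-empty and avoids $\mathbf S$.
- Consider pairs of directed paths from a common source $c\notin\mathbf S$ to $a$ and to $b$, with interiors avoiding $\mathbf S$. Let $\omega_{ab}$ be the sum, over these pairs, of $\sigma_c^2$ times the two weights.

Eliminating the other variables from (1) gives

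$$X_a=\sum_{b\in\mathbf S}(\beta_{ab}+\gamma_{ab})X_b+\tilde N_a,\qquad\Omega_{ab}:=\mathrm{cov}(\tilde N_a,\tilde N_b\mid B)=\sigma_a^21_{a=b}+\omega_{ab}.\tag{7}$$

The coefficients $\beta_{ab}$ within $\mathbf S$ are independent of all $\gamma$ and $\omega$. Put $\eta_{ab}=\gamma_{ab}+\gamma_{ba}+\omega_{ab}$.

Call an array *decomposable* if, on distinct indices, it equals $\sum_t\lambda_t\,x^{t,1}_{k_1}\cdots x^{t,m}_{k_m}$ with all $|x^{t,j}_k|\le1$ and $\sum_t|\lambda_t|\le C$. Entrywise multiplication by such an array increases the cut norm by at most a factor $C$. Entries with coinciding indices contribute $O(1/q)$ to the cut norm of a bounded array, and we ignore them.

**Lemma 9.** *Assume (A1) and $\sigma_j^2\le M$.*

*(a) For each fixed $m$, a joint cumulant of $m$ of the variables $\gamma_{ab},\omega_{ab}$ is $O(p^{1-m})$, uniformly in $\mathbf S$.*

*(b) Such a cumulant vanishes unless every node of $\mathbf S$ occurs an even number of times as an index. For $a\ne b$, the variables $\gamma_{ab},\gamma_{ba},\omega_{ab}$ are uncorrelated.*

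*(c) Adding a third node to $\mathbf S=\{a,b\}$ changes the variances of these three variables by $O(p^{-2})$.*

*(d) The arrays $pE\gamma_{ab}^2$ and $pE\omega_{ab}^2$, computed with $\mathbf S=\{a,b\}$, are decomposable. So is $\theta_{abc}=p^2E(\eta_{ab}\eta_{bc}\eta_{ca})$, computed with $\mathbf S=\{a,b,c\}$.*

**Proof.** Each variable is a sum of monomials indexed by walks. A walk consists of one or two directed paths, has two end edges touching $\mathbf S$, and has a connected non-empty interior outside $\mathbf S$. Expand the cumulant over $m$-tuples of walks.

By symmetry of the coefficients, a term vanishes unless every edge is used an even number of times. By independence, it vanishes if the walks split into two groups with no common edge. Walks that share an edge also share an interior node. In a non-zero term the union of the interiors is therefore connected.

If this union has $u$ nodes, it has at least $u-1$ edges, each used at least twice. Together with the $2m$ end edges, the total length is at least $2(u-1)+2m$. It is at most $2m(u+1)$, and no edge is used more than $2m$ times. The term is thus at most $C_m^up^{1-u-m}$ in absolute value, where $C_m$ depends on $m$ and $M$.

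A directed path in an acyclic graph is determined by its set of nodes, so there are at most $\binom pu2^{2mu}$ such tuples. Summing over $u$ and using $\binom pu\le p^u/u!$ proves (a). If the interior must contain a given node, $\binom pu$ is replaced by $\binom p{u-1}$. This proves (c).

For (b), change the signs of all coefficients at one node, or only of those on edges entering it. Neither change alters the law of $B$.

In (d), each node of $\mathbf S$ is an end of exactly two walks, so its two end edges coincide in any non-zero term. Fix the interiors of the walks and the directions of the end edges. The term then depends on a node $a\in\mathbf S$ only through two factors: the variance of its end edge, which is at most $M^2/p$, and the indicator that $a$ is not in the interior. The term is therefore a product of functions of single indices. The count used for (a) bounds the total weight of these products. $\square$

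By (a), $E\Sigma_{kk}\le C$. In view of (A2), we may rescale the observed variables so that $E\Sigma_{kk}=1$ on $\mathbf O$. This leaves $R$ and $\mathcal T_l$ unchanged, and changes $M$ and the $\kappa_{lk}$ only by factors bounded above and below. We use these units until the proof of Theorem 8.

For $\mathbf S\subseteq\mathbf O$, define the following matrices indexed by $\mathbf S$:

$$P=p^{1/2}(\beta_{ab}+\gamma_{ab}),\qquad Q=p^{1/2}(\Omega-I),\qquad H=P+Q,\qquad L=P+P^T+Q.$$

Thus $H_{lk}$ is the part of $L_{lk}$ due to paths that point into $l$. With $\mathbf S=\{l,k\}$ we have $P_{lk}=p^{1/2}T_{lk}$. For this $\mathbf S$ put $z_{lk}=EQ_{lk}^2$ and

$$h_{lk}=E(L_{lk}H_{lk})=\tau_{lk}+z_{lk},\qquad v_{lk}=EL_{lk}^2=\tau_{lk}+\tau_{kl}+z_{lk}.$$

For a polynomial $f$, again with $\mathbf S=\{l,k\}$, write

$$\langle f'\rangle_{lk}=Ef'(L_{lk}),\qquad\langle fH\rangle_{lk}=E\{f(L_{lk})H_{lk}\},\qquad\langle fL\rangle_{lk}=E\{f(L_{lk})L_{lk}\}.$$

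Finally, let $Y_{lk}=p^{1/2}\Sigma_{lk}$ for $l\ne k$, and $Y_{ll}=0$.

**Lemma 10.** *The variables $Y_{lk}$ and $p^{1/2}(\Sigma_{ll}-1)$ have bounded moments of every order, and $EY_{lk}^2=v_{lk}+O(p^{-1/2})$. For fixed odd polynomials $f,g$, uniformly over distinct $l,k,i\in\mathbf O$,*

$$E\{f(Y_{lk})g(Y_{li})(Y_{lk}Y_{li}-p^{1/2}Y_{ki})\}=\mu^{f,g}_{lki}+O(p^{-1/2}),$$

*where*

$$\mu^{f,g}_{lki}=\langle fH\rangle_{lk}\langle gH\rangle_{li}-\langle f'\rangle_{lk}\Lambda^g_{lki}-\langle g'\rangle_{li}\Lambda^f_{lik}-\theta_{lki}\langle f'\rangle_{lk}\langle g'\rangle_{li}\tag{8}$$

*and $\Lambda^g_{lki}=\langle gL\rangle_{il}v_{ik}-\langle gH\rangle_{il}h_{ik}$.*

**Proof.** Take $\mathbf S=\{l,k,i\}$. Since $P^3=0$, equation (7) gives

$$\Sigma_{\mathbf{SS}}=(I+p^{-1/2}P+p^{-1}P^2)\,\Omega\,(I+p^{-1/2}P+p^{-1}P^2)^T.$$

By Lemma 9, the entries of $P$ and $\Omega$ and the off-diagonal entries of $Q$ have bounded moments. Hence $E\Omega_{aa}=E\Sigma_{aa}+O(p^{-1})=1+O(p^{-1})$. Lemma 9 then shows that $Q_{aa}$ has bounded moments too. Multiplying out gives

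$$p^{1/2}(\Sigma_{\mathbf{SS}}-I)=L+p^{-1/2}J+O(p^{-1}),$$

$$J=P^2+(P^T)^2+PP^T+PQ+QP^T=L^2-H^TH,$$

where the remainder is $O(p^{-1})$ in every moment norm. This proves the first two assertions.

Write $f$ for $f(L_{lk})$ and $g$ for $g(L_{li})$, and likewise for their derivatives. Then

$$p^{1/2}E\{f(Y_{lk})g(Y_{li})Y_{ki}\}=p^{1/2}E(fgL_{ki})+E(fgJ_{ki}+f'gL_{ki}J_{lk}+fg'L_{ki}J_{li})+O(p^{-1/2}).\tag{9}$$

Group the entries of $P$ and $Q$ into four families: one for each pair of nodes, and the diagonal of $Q$. The direct coefficients do not enter cumulants that mix families. By Lemma 9, a mixed cumulant of order two vanishes, and one of order $m\ge3$ is $O(p^{1-m/2})$.

Expand $E(fgL_{ki})$ in cumulants. By parity, the block containing $L_{ki}$ contains an odd number of copies of $L_{lk}$ and an odd number of copies of $L_{li}$. Up to $O(p^{-3/2})$, only those partitions contribute in which this block has size three and no other block is mixed. The first term on the right of (9) is therefore $\theta_{lki}\langle f'\rangle_{lk}\langle g'\rangle_{li}+O(p^{-1})$. Here and below, Lemma 9(a) and (c) allow us to compute the moments of one pair with the third node removed from $\mathbf S$.

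In the second term we may treat the four families as independent, at a cost $O(p^{-1/2})$. Odd moments within a pair vanish. In

$$J_{ki}=\sum_{a\in\mathbf S}(L_{ak}L_{ai}-H_{ak}H_{ai}),$$

only $a=l$ therefore contributes, and it gives $\langle fL\rangle_{lk}\langle gL\rangle_{li}-\langle fH\rangle_{lk}\langle gH\rangle_{li}$. In $J_{lk}$ only $a=i$ contributes, giving $\langle f'\rangle_{lk}\Lambda^g_{lki}$. In $J_{li}$ only $a=k$ contributes, giving $\langle g'\rangle_{li}\Lambda^f_{lik}$.

The same factorization shows that

$$E\{f(Y_{lk})g(Y_{li})Y_{lk}Y_{li}\}=\langle fL\rangle_{lk}\langle gL\rangle_{li}+O(p^{-1/2}).$$

Subtracting (9) gives (8). $\square$

**Lemma 11.** *Assume (A1) and (A2). Let $d\ge3$ be odd and $q/(p^{1/2}\log^{d-1}p)\to\infty$. Put $y_{lk}=p^{1/2}R_{lk}$ for $l\neq k$. For fixed odd polynomials $f,g$ of degree at most $d$,*

$$\|f(y_{lk})g(y_{li})(y_{lk}y_{li}-p^{1/2}y_{ki})-\mu^{f,g}_{lki}\|_\square\to0$$

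*in probability. With diagonal entries omitted, the same holds for $\|y_{lk}^2-v_{lk}\|_\square$ and $\|pT_{lk}^2-\tau_{lk}\|_\square$. Moreover, $\max_{k\in\mathbf O}|\Sigma_{kk}-1|\to0$ in probability, and $\|(y_{lk}^2)\|_2\le C$ with probability tending to one.*

**Proof.** Constants in this proof may depend on $d$.

We first bound $T$. An $m\times m$ matrix with independent entries as in (A1) has norm at most $C(m^{1/2}+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Cut the topological order into $n_0$ nearly equal blocks, and let $B_0$ be the block-diagonal part of $B$. For a large constant $n_0$, we have $\|B_0\|\le1/2$ and $\|B\|\le C$ outside an event of exponentially small probability. The matrix $(I-B_0)^{-1}(B-B_0)$ is strictly block triangular, so

$$T=\sum_{j=0}^{n_0-1}\{(I-B_0)^{-1}(B-B_0)\}^j(I-B_0)^{-1}$$

is then bounded.

Let $\mathcal E_0$ be the event $\|T\|\le C$. For two values of $Z=(Z_{jk})$ we have $T-T'=T(B-B')T'$ and $\|B-B'\|_F\le Mp^{-1/2}\|Z-Z'\|_F$. Hence $p^{1/2}T$ and $p^{1/2}\Sigma$ are $C$-Lipschitz functions of $Z$ on $\mathcal E_0$, in the Frobenius norm.

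We use Gaussian concentration in the following form. Let $F$ be a polynomial of bounded degree in the entries of $\Sigma_{\mathbf{OO}}$ and $T_{\mathbf{OO}}$, with coefficients bounded by a fixed power of $p$. Suppose that $F$ is $\lambda$-Lipschitz in $Z$ on an event $\mathcal E\subseteq\mathcal E_0$ with $\mathrm{pr}(\mathcal E^c)=O(p^{-c_0})$, where $c_0$ is a large constant. Then

$$\mathrm{pr}(\mathcal E,\ |F-EF|>\lambda t+1)\le2e^{-t^2/2}.\tag{10}$$

Indeed, $F$ has a $\lambda$-Lipschitz extension from $\mathcal E$ that is bounded by a power of $p$, and this extension concentrates around its mean. By Lemmata 9 and 10, $EF^2$ is also bounded by a power of $p$. The Cauchy–Schwarz inequality then shows that the two means differ by at most one.

Apply (10) to single entries. This gives an event $\mathcal E_1$ on which $|Y_{lk}|$, $p^{1/2}|T_{lk}|$ and $p^{1/2}|\Sigma_{ll}-1|$ are at most $C\log^{1/2}p$ for all distinct $l,k\in\mathbf O$. On $\mathcal E_1$, the entrywise power $Y^{\circ r}$ is $C\log^{(r-1)/2}p$-Lipschitz.

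Next apply (10), with $t=Cq^{1/2}$, to the bilinear forms of $Y^{\circ r}$ on a $1/4$-net of the unit sphere of size at most $9^q$. This gives an event $\mathcal E_2\subseteq\mathcal E_1$ on which

$$\|Y^{\circ r}-EY^{\circ r}\|\le Cq^{1/2}\log^{(r-1)/2}p\qquad(r\le d+1).\tag{11}$$

The same bound with $r=2$ holds for the matrix $(pT_{lk}^2)$. For odd $r$, sign symmetry gives $EY^{\circ r}=0$.

For odd $r,s\le d$ and diagonal sign matrices $\Delta_1,\Delta_2,\Delta_3$, consider

$$F=\mathrm{tr}(\Delta_1Y^{\circ r}\Delta_2Y\Delta_3Y^{\circ s}).$$

Change one factor at a time and use $|\mathrm{tr}(A_1A_2A_3)|\le q^{1/2}\|A_1\|_F\|A_2\|\|A_3\|$. By (11), $F$ is $Cq^{3/2}\log^{d-1}p$-Lipschitz on $\mathcal E_2$. A union bound in (10) over the $2^{3q}$ choices of signs gives, with probability tending to one,

$$p^{1/2}\|Y_{lk}^rY_{li}^sY_{ki}-E(Y_{lk}^rY_{li}^sY_{ki})\|_\square\le Cp^{1/2}q^{-1}\log^{d-1}p\to0.$$

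The corresponding signed sums of $Y_{lk}^{r+1}Y_{li}^{s+1}$ are $Cq^2\log^{d+1}p$-Lipschitz on $\mathcal E_1$. This array is therefore within $Cq^{-1/2}\log^{d+1}p$ of its mean in cut norm.

Finally, $y_{lk}=(\Sigma_{ll}\Sigma_{kk})^{-1/2}Y_{lk}$. Passing from $Y$ to $y$ multiplies each array by functions of single indices that tend to one uniformly. This changes the cut norm of the fluctuation by a bounded factor. It changes the mean, which is bounded by Lemma 10, by $o(1)$. Together with Lemma 10 and (11), this proves all assertions. $\square$

### Proof of Proposition 7

All statements below hold with probability tending to one. Let $\bar w$ be zero on blocks that involve a small class, and equal to $v_{\mathcal P}$ elsewhere. Put $e=v-\bar w$. Both $\bar w$ and $e$ are bounded by $C$.

The number of classes is bounded, so Lemma 11 gives $\max|pw-\bar w|\to0$. The small classes contain at most $\varepsilon^6q$ nodes in total. Hence (2) gives

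$$\sum_{\mathbf F,\mathbf F'\in\mathcal P}\|e1_{\mathbf F\times\mathbf F'}\|_\square\le C\varepsilon^6.$$

Since $\bar w$ is constant on blocks and $z$ is decomposable,

$$\|e\|_\square+\|\bar we\|_\square+\|ze\|_\square\le C\varepsilon^6,\tag{12}$$

where products are entrywise. Restricting any of these three matrices to $\{k\prec l\}$ or to $\{l\prec k\}$ leaves a cut norm of at most $C\varepsilon^3$. To see this, cut the order on $\mathbf O$ into $\lceil\varepsilon^{-3}\rceil$ nearly equal intervals. Apart from a fraction $O(\varepsilon^3)$ of the pairs, the triangle is a union of that many rectangles.

Let $f(x)=x^3-3\bar w_{lk}x$ on the pair $(l,k)$, and let $\iota(x)=x$. The coefficients of $f$ are bounded and constant on a bounded number of blocks. We may therefore apply Lemma 11 to monomials and restrict to blocks, although the partition depends on the data. This gives

$$\|p^4U_{lki}-\mu^{f,f}_{lki}\|_\square\to0,\qquad\|p^3V_{lki}+\mu^{f,\iota}_{kli}\|_\square\to0,\tag{13}$$

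where $\bar w$ is treated as a constant in the expectations that define $\mu$.

Fourth cumulants of the indirect parts of $L$ and $H$ are $O(p^{-1})$. Up to that error,

$$\langle f'\rangle_{lk}=3e_{lk},\qquad\langle fH\rangle_{lk}=\kappa_{lk}+3h_{lk}e_{lk},\qquad\langle fL\rangle_{lk}=\kappa_{lk}+\kappa_{kl}+3v_{lk}e_{lk}.$$

Define

$$a_{lk}=1_{k\prec l}\,(\kappa_{lk}+3e_{lk}^2).$$

If $k\prec l$, then $\tau_{kl}=0$ and $h_{lk}=v_{lk}=\bar w_{lk}+e_{lk}$. If $l\prec k$, then $h_{lk}=z_{lk}$ and $\kappa_{lk}=0$. By (12) and the bound on its triangular restrictions,

$$\|\langle fH\rangle-a\|_\square+\|\langle fL\rangle-a-a^T\|_\square\le C\varepsilon^3.\tag{14}$$

Now consider (8). For fixed $i$, both $\Lambda^g_{lki}$ and $\theta_{lki}\langle g'\rangle_{li}$ are decomposable in $(l,k)$. By (12), the terms containing $\langle f'\rangle_{lk}$ have cut norm $O(\varepsilon^6)$. When $g=f$, the same holds for the term $\langle g'\rangle_{li}\Lambda^f_{lik}$.

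Each remaining term is a product of two bounded matrices on different pairs of indices. With the third index fixed, replacing one factor by means of (14) costs $O(\varepsilon^3)$. Up to $O(\varepsilon^3)$ in cut norm, we obtain $\mu^{f,f}_{lki}=a_{lk}a_{li}$ and

$$-\mu^{f,\iota}_{kli}=(a_{lk}+a_{kl})v_{li}-a_{lk}h_{li}-a_{kl}h_{ki}=a_{lk}\tau_{il}+a_{kl}(v_{li}-h_{ki}).$$

With (13), this proves (5) for $b_{lki}=v_{li}-h_{ki}$. $\square$

### Proof of Theorems 1 and 2

Put $\rho_l(\mathbf W)=q^{-1}\sum_{k\in\mathbf W}a_{lk}$, which is non-negative by (A3). By (5), simultaneously for all $\mathbf W\subseteq\mathbf O$,

$$q^{-1}\sum_{l\in\mathbf O}\Big|p^4q^{-2}\sum_{k,i\in\mathbf W}U_{lki}-\rho_l(\mathbf W)^2\Big|\le C\varepsilon^3.\tag{15}$$

Consider one round of the algorithm. Compare the removed batch with the same number of nodes that come first in $\mathbf W$ under $\prec$. Each of the latter has $\rho_l(\mathbf W)\le C\varepsilon$, and the batch has no larger total score. Hence (15) gives

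$$q^{-1}\sum_{l\in\rm batch}\rho_l(\mathbf W)^2\le C\varepsilon^3.$$

By the Cauchy–Schwarz inequality, $q^{-1}\sum_{l\in\rm batch}\rho_l(\mathbf W)\le C\varepsilon^2$. There are at most $\lceil1/\varepsilon\rceil$ rounds, so

$$\sum_{l\in\mathbf O}\ \sum_{k\in\mathbf W_l}a_{lk}\le C\varepsilon q^2.\tag{16}$$

If $\hat\pi(l)<\hat\pi(k)$, then $k\in\mathbf W_l$. Since $a_{lk}\ge\kappa_{lk}\ge0$, Theorem 1 follows.

For Theorem 2, put

$$n_l=p^3q^{-2}\sum_{k\in\mathbf O\setminus\mathbf W_l}\ \sum_{i\in\mathbf A}V_{lki},\qquad t_l=q^{-1}\sum_{i\in\mathbf A}\tau_{il}\le C.$$

Apply the second bound in (5) to each batch. The total error, averaged over $l$, is $O(\varepsilon^2)$. If $k\notin\mathbf W_l$, then $l\in\mathbf W_k$, so by (16) the terms $a_{kl}b_{lki}$ contribute $O(\varepsilon)$. By (16) again, extending the sum of $a_{lk}\tau_{il}$ to all $k$ costs $O(\varepsilon)$. Thus, for every $\mathbf A$,

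$$q^{-1}\sum_l|n_l-\rho_l(\mathbf O)t_l|\le C\varepsilon.$$

Let $m_l=p^4q^{-2}\sum_{k,i}U_{lki}$. By (15), the average of $|m_l-\rho_l(\mathbf O)^2|$ is $O(\varepsilon^3)$. By Lemma 11, the average of $|t_l-(p/q)\mathcal T_l(\mathbf A)|$ tends to zero, uniformly in $\mathbf A$.

For any fixed $c'>0$, Markov's inequality shows that all three errors are at most $c'$ outside a set of $C\varepsilon q/c'$ nodes. The nodes considered in Theorem 2 have $\rho_l(\mathbf O)\ge c/C$, and $(p/q)\hat{\mathcal T}_l(\mathbf A)=n_l/m_l^{1/2}$. Choosing $c'$ small in terms of $c$ and $M$ completes the proof. $\square$

To prove Remark 6, note that (12) and the bound on its triangular restrictions did not use (A3). In our units, the matrix $(E\xi_{lk}^2)$ is a bounded rank-one matrix restricted to $\{k\prec l\}$. By Lemma 9(d), $v$ is the sum of this matrix, its transpose and a decomposable matrix. Hence

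$$\|e\|_2^2=q^{-2}\sum_{l,k}e_{lk}(v_{lk}-\bar w_{lk})\le C\varepsilon^3.$$

Let $f$ be the Hermite polynomial of degree $d$ with variance $\bar w_{lk}$. Replacing $\bar w_{lk}$ by $v_{lk}$ changes its coefficients by $O(|e_{lk}|)$. The joint cumulants of $L_{lk}$ and $H_{lk}$ of orders $3,\dots,d$ are $o(1)$. The moment–cumulant formula therefore gives

$$\langle f'\rangle_{lk}=O(|e_{lk}|)+o(1),\qquad\langle fH\rangle_{lk}=\mathrm{cum}_{d+1}(\xi_{lk})+O(|e_{lk}|)+o(1).$$

For $k\prec l$, these cumulants have one sign and are bounded away from zero. By (8) and Lemma 11, the first bound in (5) holds with $p^{d+1}$ in place of $p^4$, with $a_{lk}=|\mathrm{cum}_{d+1}(\xi_{lk})|$, and with error $C\varepsilon^{3/2}$. The argument for (16) then gives the bound $C\varepsilon^{1/4}q^2$.

### Proof of Theorem 8

(i) We use Assouad's method. Split $\mathbf O$ into two sets $\mathbf O_1$ and $\mathbf O_2$ whose sizes differ by at most one. For $s\in\{0,1\}^{\mathbf O_2}$, make $l\in\mathbf O_2$ a parent of all nodes of $\mathbf O_1$ if $s_l=0$, and a child of all of them otherwise. Each edge carries a variable $\xi$ that is zero or standard normal with probability $1/2$ each. We use the same variables for every $s$, and write $B_s$ for the coefficient matrix on $\mathbf O$.

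The $p-q$ hidden nodes are sources, with independent $\mathcal N(0,1/p)$ coefficients on all observed nodes. All error variances are one. Then

$$\Sigma_{\mathbf{OO}}=(I-B_s)^{-1}\,\Omega\,(I-B_s)^{-T},\qquad\Omega=I+W,$$

where $W$ is Wishart with $p-q$ degrees of freedom and scale matrix $I/p$.

Let $s$ and $s'$ differ in one coordinate, and condition on the coefficients within $\mathbf O$. The total variation distance between the two laws of $\Sigma_{\mathbf{OO}}$ equals that between the laws of $\Omega$ and $F\Omega F^T$, where

$$F=I+\Delta(I-B_{s'})^{-1},\qquad\Delta=B_{s'}-B_s.$$

Both $\|\Delta\|_F$ and $\|B_{s'}\|$ are $O_P\{(q/p)^{1/2}\}$. Since $\Delta$ is antisymmetric, the first-order terms cancel in $FF^T-I$, and $\|FF^T-I\|_F=O_P(q/p)$. By the polar decomposition, $F$ is $e^K$ times an orthogonal matrix, with $K$ symmetric and $\|K\|_F=O_P(q/p)$. The law of $\Omega$ is invariant under orthogonal conjugation, so it remains to compare $\Omega$ with $e^K\Omega e^K$.

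The map $\Omega\mapsto e^{tK}\Omega e^{tK}$ is the flow of the linear vector field $u(\Omega)=K\Omega+\Omega K$. The density of $\Omega$ is

$$\varphi\propto(\det W)^{(p-2q-1)/2}\exp(-p\,\mathrm{tr}\,W/2),$$

which vanishes to high order at the boundary of its support. By the continuity equation, the flow changes $\varphi$ in $L^1$ at the constant speed $\int|\mathrm{div}(\varphi u)|$. The Cauchy–Schwarz inequality and two integrations by parts give

$$\Big\{\int|\mathrm{div}(\varphi u)|\Big\}^2\le\int\frac{\{\mathrm{div}(\varphi u)\}^2}{\varphi}=E\big[-\nabla^2\log\varphi\,(u,u)+\mathrm{tr}\{(\nabla u)^2\}\big].$$

The first term in brackets is

$$\tfrac12(p-2q-1)\,\mathrm{tr}(W^{-1}uW^{-1}u)\le2p\|W^{-1}\|^2\|\Omega\|^2\|K\|_F^2.$$

The second is $\sum_{j\le k}(\lambda_j+\lambda_k)^2\le4q\|K\|_F^2$, where the $\lambda_j$ are the eigenvalues of $K$. As $q/p\to0$, the norms $\|W\|$ and $\|W^{-1}\|$ have bounded moments of every fixed order.

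The conditional total variation distance is therefore at most $Cp^{1/2}\|K\|_F=O_P(q/p^{1/2})$. It is also at most one, so the unconditional distance tends to zero, uniformly in $s$ and $s'$. For each edge at the node where $s$ and $s'$ differ, the error probabilities under $s$ and $s'$ sum to at least $1-o(1)$. Averaging over $s$ and over the edges proves (i).

(ii) Let $\Sigma^{-1}$ be Wishart with $2p$ degrees of freedom and scale matrix $I/p$. For any order $\pi$, Bartlett's decomposition gives $\Sigma^{-1}=A^TA$, where $A$ is lower triangular in that order and has independent entries. The entries below the diagonal are $\mathcal N(0,1/p)$, and $pA_{jj}^2\sim\chi^2_{p+\pi(j)}$.

Conditionally on the diagonal, this is model (1) with order $\pi$, with $\sigma_j^2=A_{jj}^{-2}$ and with $\xi_{jk}\sim\mathcal N(0,\sigma_j^2)$. With probability tending to one, all $\sigma_j^2$ lie in $[1/3,2]$, and then (A1) and (A2) hold. If $\pi$ is drawn uniformly, it is independent of $\Sigma$. Every rule therefore misorders half of the pairs on average. $\square$
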